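# Exact growth rates of best-bound trees for clique MIPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Naderi, Buchanan, and Walteros showed that branch-and-bound solves the usual integer program for maximum clique in $O(1.62^n)$ nodes, and that this is tight. Their tight example, however, processes the nodes in an order that postpones all pruning. We determine the growth rate when best-bound node selection is used instead, taking the worst case over graphs, optimal LP extreme points, and fractional branching variables. The base of the exponent is exactly the supergolden ratio $1.4655\ldots$ for the usual model, and exactly $1.5213\ldots$ for its big-M aggregations. For their conflict-Balas model, we improve the best-bound guarantees from $O(1.62^d n)$ and $O(2^g n)$ nodes to $O(1.4656^d n)$ and $O(1.8393^g n)$ nodes, where $d$ is the degeneracy and $g$ is the clique-core gap. The exact bases here are the supergolden ratio and the tribonacci constant. The hard instances for two of the three constants are built from the soliton distribution of LT erasure codes.

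**Keywords** integer program · branch-and-bound · node selection · clique · degeneracy · clique-core gap · LT code

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and clique number $\omega$. Its complement $H=\bar G$ is the *conflict graph*, and $N(i)$ denotes the neighborhood of vertex $i$ in $H$. The textbook integer program for $\omega$ is

$$\text{(conflict)}\qquad \max\Big\{\sum_{i\in V}x_i \;\Big|\; x_i+x_j\le 1\ \ \forall \{i,j\}\in E(H),\quad x\in\{0,1\}^n\Big\}. \tag{1}$$

Summing the constraints at each vertex, and letting $M_i=|N(i)|$, gives

$$\text{(dense)}\qquad \max\Big\{\sum_{i\in V}x_i \;\Big|\; \sum_{j\in N(i)}x_j\le M_i(1-x_i)\ \ \forall i\in V,\quad x\in\{0,1\}^n\Big\}. \tag{2}$$

The *sparse* model rewrites (2) with fewer nonzeros, using a continuous variable for $\sum_i x_i$. It has the same LP solutions $x$, so everything proved below for the dense model holds for it too.

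Naderi et al. [12] proved that branch-and-bound solves these models in $O(\varphi^n)$ nodes, where $\varphi\approx1.618$ is the golden ratio. They also introduced the *conflict-Balas* model. It is solved in $O(\varphi^d n)$ nodes, where $d$ is the degeneracy of $G$. Under best-bound node selection it is solved in $O(2^g n)$ nodes, where $g=d+1-\omega$ is the clique-core gap. These guarantees hold whichever fractional variable is branched on.

Both golden-ratio bounds are shown to be tight in [12]. In those examples, however, the nodes with integer solutions are processed last, so there is no incumbent to prune with while the tree grows. This raises a question: *how much does bounding save in the worst case?* The natural setting for it is best-bound node selection, which never branches at a node whose LP value is below $\omega$.

The answer involves three constants, each the real root of a cubic:

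$$\psi^3=\psi^2+1,\qquad \sigma^3=\sigma+2,\qquad \theta^3=\theta^2+\theta+1 .$$

Here $\psi$ is the supergolden ratio and $\theta$ is the tribonacci constant. Table 1 summarizes the results.

Table 1: Base of the exponent in the number of best-bound nodes. The worst case is taken over graphs, optimal extreme points, and fractional branching variables.

| model | parameter | upper bound from [12] | exact base | Theorems |
|---|---|---|---|---|
| conflict | $n$ | 1.6181 | $\psi\approx1.4656$ | 1, 2 |
| dense, sparse | $n$ | 1.6181 | $\sigma\approx1.5214$ | 1, 3 |
| conflict-Balas | $d$ | 1.6181 | $\psi\approx1.4656$ | 6, 7 |
| conflict-Balas | $g$ | 2 | $\theta\approx1.8393$ | 6, 7 |

*Contributions for the Conflict, Dense, and Sparse Models.* In Section 3, we prove the upper bounds $O(\psi^n)$ and $O(\sigma^n)$, and show that the first is tight up to a factor $O(\sqrt n)$. Since $\psi>3^{1/3}$, a best-bound tree can be exponentially larger than the number of maximal cliques in any $n$-vertex graph [11]. In Section 4, we show that the base $\sigma$ is exact as well. Thus aggregating the conflicts has an exponential worst-case cost, which the common bound $O(\varphi^n)$ does not reveal.

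*Contributions for the Conflict-Balas Model.* In Section 5, we prove that best-bound search visits $O(n\min\{\psi^d,\theta^g\})$ nodes and that neither base can be lowered. The bound in $g$ rests on a result for the standard vertex cover formulation: its exact base, in terms of the size of a minimum cover, is $\theta$ (Theorems 4 and 5). Section 6 lists open questions.

## 2 Background and Literature Review

This section fixes notation, recalls the conflict-Balas model, and reviews related bounds.

### 2.1 Graph terminology

Unless $G$ is named, the words neighbor, clique, and independent refer to the conflict graph $H$. We write $N[v]=N(v)\cup\{v\}$, $[k]=\{1,\dots,k\}$, and $x(U)=\sum_{i\in U}x_i$. The size of a largest independent subset of $U$ is $\alpha(U)$, so $\omega=\alpha(V)$. The vertex cover number of $H$ is $\tau=n-\omega$. Complementing the variables of (1) gives the standard formulation for $\tau$.

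A *degeneracy ordering* numbers the vertices $1,\dots,n$ by repeatedly deleting a vertex of minimum degree from $G$. Let $S_j$ be the set of $G$-neighbors of $j$ that come after $j$. The degeneracy is $d=\max_j|S_j|$, which is also the largest minimum degree of a subgraph of $G$. Walteros and Buchanan [14] observed that $g=d+1-\omega$ is often very small for real-life graphs.

### 2.2 The conflict-Balas model

This model [12] joins the conflict models of the graphs $G[S_j]$ by the disjunctive formulation of Balas [1]:

$$\text{(conflict-Balas)}\qquad\begin{aligned}\max\ &\sum_{j=1}^n\Big(y_j+\sum_{i\in S_j}w_i^j\Big)\\ &w_u^j+w_v^j\le y_j&&\forall\{u,v\}\in E(H[S_j]),\ j\in[n]\\ &0\le w_i^j\le y_j&&\forall i\in S_j,\ j\in[n]\\ &\sum_{j=1}^n y_j\le1,\qquad w,y\text{ binary.}\end{aligned}\tag{3}$$

The version in [12] has further variables that are defined by equations and never branched on. We have eliminated them. We call $(w^j,y_j)$ *block* $j$.

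### 2.3 Branching trees

We analyze plain branch-and-bound, without presolve or cuts, as in [12, Algorithm 1]. A node $t=(F_0,F_1)$ records the variables fixed to zero and to one, and $\mathrm{lp}(t)$ is its LP value. The algorithm computes an optimal extreme point of the node's LP. It prunes the node if the LP is infeasible, or if this point is integer or no better than the incumbent. Otherwise it picks a fractional binary variable, fixing it to zero in the *left* child and to one in the *right* child.

**Definition 1** A *branching tree* is grown from the root $(\emptyset,\emptyset)$ by repeatedly choosing a leaf, an optimal extreme point of its LP, and a fractional binary variable of that point, and then adding the two children. Its non-leaf nodes are *branched*. The tree is *unprunable* if every branched node has LP value at least $\omega+1$.

A branching tree with $b$ branched nodes has $2b+1$ nodes. Best-bound selection always processes an open node of largest LP value. We use only the following standard facts.

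*Remark 1* Under best-bound selection, every branched node has LP value at least $\omega$. Indeed, until an optimal solution is found, some open node contains one, and afterwards every node of value at most $\omega$ is pruned. (If open nodes are ranked by their parents' values, a node of value below $\omega$ may be branched, but its children are not. This at most triples our bounds.)

*Remark 2* Suppose the algorithm follows the choices of extreme points and variables made in an unprunable tree. Then it visits the whole tree under *every* node selection strategy. This remains true if it starts with an optimal incumbent and rounds LP values down.

For models (1) and (2), we identify variables with vertices. The *free* vertices at a node are those in
$$R=V\setminus\Big(F_0\cup\bigcup_{v\in F_1}N[v]\Big).$$
Branching on $v$ gives the free sets $R\setminus\{v\}$ on the left and $R\setminus N[v]$ on the right. The next two lemmas collect observations that are also used in [12].

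**Lemma 1** *At every node of a branching tree for (1) or (2), the LP is feasible. A vertex that is fractional in an optimal solution is free and has a free neighbor.*

*Proof* Every feasible solution is one on $F_1$ and zero outside $F_1\cup R$, so fractional vertices are free. By induction, $F_1$ is independent and disjoint from $F_0$, so its characteristic vector is feasible. If a fractional vertex had no free neighbor, then all of its neighbors would be at zero, and it could be raised to one. □

**Lemma 2** *Consider a node of a branching tree for (1). Suppose that $R$ can be partitioned into cliques of size at least two, and that each component of $H[R]$ contains a triangle or is a single edge. Then the LP value is $|F_1|+|R|/2$, and some optimal extreme point equals $\frac12$ on every component that contains a triangle.*

*Proof* Summing the conflicts within each clique gives $x(R)\le|R|/2$. Equality is attained by assigning $(1,0)$ to each single-edge component and $\frac12$ to the rest of $R$. The tight conflicts of a triangle determine its three values, and the other tight conflicts then determine its whole component. So this point is extreme. □

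### 2.4 Known bounds and techniques

Basu et al. [3] show that every tree for (1) has $\Omega(2^{n/3})$ nodes when $H$ is a disjoint union of triangles. Naderi et al. [12] show that as many best-bound nodes can occur even when $g=0$. For the vertex cover formulation, Dey et al. [5] prove that full strong branching visits at most $2^{2\Gamma+2}+O(n)$ nodes, where $\Gamma$ is the additive integrality gap. They use best-bound selection with ties broken by depth. They also show that another variable selection rule can be exponentially worse.

Algorithms with tailored branching and reduction rules achieve smaller bases than those in Table 1, for example $1.1996$ in terms of $n$ [15] and less than $1.26$ in terms of $\tau$ [8]. Our subject is the guarantee that a formulation gives when variable selection is left to the solver.

Our upper bounds use potential functions in the style of measure and conquer [6]. The marking step in them adapts the classical rule for degree-one vertices, viewed as a weight reduction [2]. We also use the half-integrality of the extreme points of the relaxation of (1) [13], and the variables that are constant over all of its optimal solutions, as studied by Hammer et al. [7]. Section 4 uses the ideal soliton distribution and peeling decoder of Luby [10], in the Poisson form studied by Darling and Norris [4].

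## 3 Best-Bound Analysis for the Conflict, Dense, and Sparse Models

All of our upper bounds come from one counting lemma.

**Lemma 3** *Let $\Phi$ be a positive function on the nodes of a branching tree. Suppose that every branched node $t$, with children $t_0$ and $t_1$, has $\Phi(t)\ge1$, and that the ratios $\rho_i=\Phi(t_i)/\Phi(t)$ satisfy $\rho_0+\rho_1\le1$ and $\rho_0,\rho_1\le\frac34$. Then there are at most $4\Phi(\mathrm{root})$ branched nodes.*

*Proof* We may assume that the root is branched. Walk down from the root, moving left with probability $\max\{\rho_0,\frac14\}$ and right otherwise. Each child $t_i$ is entered with probability at least $\max\{\rho_i,\frac14\}$. So a node $t$ is reached with probability at least $\Phi(t)/\Phi(\mathrm{root})$. Applying this to the parent of a leaf shows that each leaf is reached with probability at least $1/(4\Phi(\mathrm{root}))$. There are fewer branched nodes than leaves. □

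The golden ratio arises from branching on a vertex $v$ with only one free neighbor $u$. But some maximum independent subset of $R$ contains $v$, so the left child can match the right child only by selecting $u$. The following proof remembers this by *marking* $u$.

**Theorem 1** *Suppose that every branched node of a branching tree has LP value at least $L$. Then the number of branched nodes is at most $4\psi^{\,n+2(\omega-L)}$ for the conflict model, and at most $4\sigma^{\,n+\omega-L}$ for the dense and sparse models. In particular, best-bound search visits $O(\psi^n)$ and $O(\sigma^n)$ nodes, respectively.*

*Proof* Let $(c,\mu,h)=(\psi,\psi^2,\psi+1)$ for the conflict model, and $(c,\mu,h)=(\sigma,\sigma,2)$ for the dense model. Since $\psi^4=\psi^2+\psi+1$, both triples satisfy $c\le\mu\le h$ and

$$\frac{h}{\mu c^2}+\frac1{c^2}=1,\qquad \frac1c+\frac1{c\min\{c^2,h\}}\le1,\qquad \frac1h+\frac{\mu}{hc}=1. \tag{4}$$

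Each of these six summands is less than $\frac34$.

At each node we partition $R$ into *unmarked* vertices $U$ and *marked* vertices $X$. Nothing is marked at the root. A child inherits the marks on its free vertices, and a new mark is made only in Case 1 below. Define

$$\Phi(t)=\mu^{\,|F_1|+\alpha(U)-L}\;c^{|U|}\,h^{|X|}.$$

At the root this equals $\mu^{\omega-L}c^n$, so it suffices to verify the hypotheses of Lemma 3.

First we show that $\Phi(t)\ge\mu^{\mathrm{lp}(t)-L}$, which is at least one at branched nodes. For the dense model, this follows from $\mathrm{lp}(t)\le|F_1|+|R|$ and $\mu=c\le h$. For the conflict model, take a half-integral optimal solution. Its ones in $U$ form an independent set, so
$$\mathrm{lp}(t)\le|F_1|+\alpha(U)+|U|/2+|X|.$$
Now use $\mu^{1/2}=c$ and $\mu\le h$.

Next, suppose that $t$ branches on $v$. By Lemma 1, $v$ has a free neighbor. If $v$ is unmarked, then

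$$\alpha(U\setminus N[v])\le\alpha(U)-1, \tag{5}$$

so the exponent of $\mu$ does not increase in the right child.

*Case 1: $v$ is unmarked, and its only free neighbor $u$ is unmarked.* Mark $u$ in the left child. Both children then have the unmarked set $U\setminus\{u,v\}$. By (5), $\rho_0\le h/(\mu c^2)$ and $\rho_1\le1/c^2$.

*Case 2: $v$ is unmarked, and has at least two free neighbors or a marked one.* The left child loses $v$, so $\rho_0\le1/c$. The right child also loses the free neighbors of $v$, so $\rho_1\le1/(c\min\{c^2,h\})$.

*Case 3: $v$ is marked.* Here $\rho_0\le1/h$. The right child loses $v$ and at least one more free vertex, while the exponent of $\mu$ grows by at most one. So $\rho_1\le\mu/(hc)$.

In each case, (4) gives the conditions of Lemma 3. The last statement follows by taking $L=\omega$, see Remark 1. □

The parameter $L$ also covers other node selection strategies. If the conflict model is started with an incumbent of size $\omega-\Delta$, then any strategy visits $O(\psi^{\,n+2\Delta})$ nodes. So $\Omega(\varphi^n)$ nodes are possible only if the initial incumbent is suboptimal by $\Omega(n)$.

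To show that $\psi$ is best possible, we define the *skewer* graph $H_{s,q}$ on the vertices $1,\dots,3s+q$. It is the union of the path $(1,2,\dots,3s+1)$, the triangles $\{3i-2,3i-1,3i\}$ for $i\in[s]$, and a clique on the last $q$ vertices. The triangles generate the nodes, and the clique keeps their LP values high.

**Theorem 2** *For infinitely many $n$, there is an $n$-vertex graph whose conflict model has an unprunable branching tree with $\Omega(\psi^n/\sqrt n)$ nodes.*

*Proof* Let $H=H_{s,q}$, where $q\ge5$ is chosen below. Its vertices are covered by $s+1$ cliques, so $\omega\le s+1$. Let $T_s$ be the subgraph induced by $[3s]$.

Branch on the smallest free vertex for as long as it lies in $[3s]$. The free set is always an interval $\{i,\dots,n\}$ with $i\le3s+2$. It is connected, contains a triangle, and splits into consecutive pairs and a final clique of size at least four. By Lemma 2, these branchings are allowed. The leaves correspond to the independent sets $F_1$ of $T_s$, and have LP value at least $|F_1|+(q-1)/2$.

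We now find a size $j$ for which $T_s$ has many independent sets. Give each independent set $F$ the weight $\psi^{2|F|}$. Let $I_s$ and $J_s$ be the total weights for $T_s$ and $T_s-\{1\}$, with $I_0=J_0=1$. Conditioning on vertex 3 and on vertex 1, respectively, gives

$$J_s=(1+\psi^2)I_{s-1}+\psi^2J_{s-1},\qquad I_s=\psi^2I_{s-1}+J_s .$$

Since $1+\psi^2+\psi=\psi^4$ and $\psi^2+\psi^4=\psi^5$, induction yields $J_s\ge\psi^{5s-1}$ and $I_s\ge\psi^{5s}$.

The graph $T_s$ is the line graph of a tree, namely a path on $2s+1$ vertices with a leaf attached to each even-numbered vertex. By the Heilmann–Lieb theorem [9], the polynomial that counts the matchings of a graph by size has only real roots. Hence, if $F$ is drawn with probability proportional to its weight, then $|F|$ is distributed as a sum of $s$ independent Bernoulli variables. Its variance is at most $s/4$. By Chebyshev's inequality, a set of at most $2\sqrt s+1\le3\sqrt s$ sizes has probability at least $\frac34$. So some size $j\le s$ has probability at least $1/(4\sqrt s)$. That is, $T_s$ has at least $\psi^{5s-2j}/(4\sqrt s)$ independent sets of size $j$.

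Choose $q=2(s-j)+5$, so that $n=5s-2j+5$. Then at least $\psi^{n-5}/(4\sqrt n)$ leaves have LP value at least $j+(q-1)/2=s+2\ge\omega+1$. So do their ancestors. Branching only at these ancestors gives the required tree. □

## 4 Hard Instances from Peeling

The remaining lower bounds repeat a two-step pattern. We branch on a vertex $v$ with one free neighbor $u$, and in the left child we branch on $u$. At that moment $u$ should also have *exactly one* free neighbor. With none, $u$ is not fractional. With more, the LP value falls too quickly. Giving each $u$ a private neighbor would use too many vertices, so the neighbors must be shared in such a way that nearly every $u$ passes through degree one. LT codes [10] are designed to meet the same requirement.

### 4.1 The peeling game

Let $\mathcal P=(P_1,\dots,P_s)$ be a list of nonempty subsets of $[k]$, possibly with repeats. Initially all elements are *live* and all sets are *unused*. A word over $\{0,1,2\}$ is played one letter per round:

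1. select the first unused set that has exactly one live element, and declare it used;
2. if the current letter is 1, kill that element.

The word is *playable* if step 1 succeeds in each of its rounds. We write $N_i$ for its number of letters $i$.

**Lemma 4** *Fix $p_0,p_1,p_2>0$ with sum one. Let $k$ be large and $r=k/p_1$. There is a list of $s=r+O(r^{2/3})$ subsets of $[k]$, with each element in at most $r^{1/3}$ of them, that has at least*
$$\big(p_0^{p_0}p_1^{p_1}p_2^{p_2}\big)^{-r}e^{-O(r^{2/3})}$$
*playable words satisfying $N_i=p_ir+O(r^{2/3})$ for $i=0,1,2$.*

*Proof* Let $\lambda_1=1/k$, and for $2\le j\le k$ let
$$\lambda_j=\frac{(j-2)!\,(k-j)!}{(k-1)!}=\int_0^1\xi^{j-2}(1-\xi)^{k-j}\,d\xi .$$
For $j\ge2$ we have $\binom kj\lambda_j=k/(j(j-1))$, and so $\sum_{j=1}^k\binom kj\lambda_j=k$.

Independently for each nonempty $P\subseteq[k]$, take a Poisson number of copies of $P$ with mean $\lambda_{|P|}/p_1$. List all copies in lexicographic order. Then give each copy an independent label, equal to $i$ with probability $p_i$. Call the copies with label 1 *hits*. The numbers of hits on the different sets $P$ are independent Poisson variables with means $\lambda_{|P|}$.

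**Claim 1** *With probability at least $1/(2k)$, the elements can be ordered $a_1,\dots,a_k$ so that, for each $i$, some hit $P$ has $P\setminus\{a_1,\dots,a_{i-1}\}=\{a_i\}$.*

*Proof of Claim* For $i=0,\dots,k-1$, suppose that $D_i=\{a_1,\dots,a_i\}$ has been chosen. Reveal the hits that have at most one element outside $D_i$. Call $a\notin D_i$ *ready* if some hit has $P\setminus D_i=\{a\}$. Let $Y_i$ be the fraction of the $k-i$ remaining elements that are not ready. If $Y_i<1$, let $a_{i+1}$ be the smallest ready element. Otherwise the process fails, and we set all later values of $Y$ to one.

Suppose that $i\le k-2$ and that $a_{i+1}$ has been chosen. The other ready elements stay ready. An element $a$ that was not ready becomes ready exactly when some hit has $P\setminus D_i=\{a,a_{i+1}\}$. These hits have not been revealed, so their number is Poisson with mean
$$\sum_{j=0}^i\binom ij\lambda_{j+2}=\int_0^1(1-\xi)^{k-2-i}\,d\xi=\frac1{k-i-1}.$$
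The conditional expectation of $Y_{i+1}$ is therefore
$$Y_i\,\frac{k-i}{k-i-1}\,e^{-1/(k-i-1)}\le Y_i .$$
Failure implies $Y_{k-1}=1$. So its probability is at most $\mathbb E\,Y_{k-1}\le\mathbb E\,Y_0=e^{-1/k}\le1-1/(2k)$. ■

Now play the game, taking the label of the selected set as the letter of each round, until no set can be selected. If the ordering in Claim 1 exists, then every element is killed. Otherwise, let $a_i$ be the first survivor. Its hit has exactly one live element, and it is unused because a used hit has none. So the game would not have ended. Thus the resulting word has $N_1=k$ with probability at least $1/(2k)$.

Given the list, each round reads a label that has not been read before. The word is therefore a prefix of an infinite sequence of independent letters with distribution $(p_0,p_1,p_2)$. Each of the following events fails with probability $o(1/k)$:

- We have $|s-r|\le r^{2/3}$. This is because $s$ is Poisson with mean $r$.
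- Every element lies in at most $r^{1/3}$ sets. This is because each of these counts is Poisson with mean $\sum_j\frac jk\binom kj\lambda_j/p_1=O(\log k)$.
- For all $\ell\le2r$ and all $i$, the number of letters $i$ among the first $\ell$ is within $r^{2/3}$ of $p_i\ell$. This follows from Hoeffding's inequality.

So there is a fixed list for which these events and $N_1=k$ all hold with conditional probability at least $1/(3k)$. When they hold, the word has length $\ell\le s\le2r$ and $|k-p_1\ell|\le r^{2/3}$. Hence $N_i=p_ir+O(r^{2/3})$ for each $i$. Any one such word occurs with probability at most $p_0^{N_0}p_1^{N_1}p_2^{N_2}$, and the count follows. □

### 4.2 Onion graphs

Take a list $\mathcal P$ and a graph $Q$ on $q$ vertices that include $[k]$. The *onion* graph is obtained from $Q$ by adding, for each $i\in[s]$, two adjacent vertices $v_i$ and $u_i$, and joining $u_i$ to every element of $P_i$.

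A round of the game that selects $P_i$ is imitated as follows. Branch on $v_i$, and let the right child represent the letter 0. At the left child, branch on $u_i$. Let its right child represent the letter 1, and its left child the letter 2.

Distinct playable words lead to distinct nodes. By induction, the free vertices after each round are the pairs $v_i,u_i$ of the unused sets and the vertices of $Q$ that have not been killed. So the node reached by a playable word has

$$|F_1|=N_0+N_1,\qquad |R|=2(s-N_0-N_1-N_2)+q-N_1. \tag{6}$$

For each model, we must check that the branching variables are fractional and that the LP values stay high.

**Theorem 3** *For infinitely many $n$, there is an $n$-vertex graph whose dense and sparse models have an unprunable branching tree with at least $\sigma^{\,n-O(n^{2/3})}$ nodes.*

*Proof* Apply Lemma 4 with $(p_0,p_1,p_2)=(\sigma^{-2},\sigma^{-3},\sigma^{-3})$. Let $q=\lceil(p_1+p_2)r+\kappa r^{2/3}\rceil$, where $\kappa$ is a large constant. For large $r$ we have $k\le q\le r$. Let $Q$ be a disjoint union of $O(r^{2/3})$ cliques, each with at most $r^{1/3}$ vertices. To form $H$, add to the onion graph a set $Z$ of $\lceil r^{2/3}\rceil$ vertices, each adjacent to all other vertices. Then $\omega\le s+O(r^{2/3})$. Also, $M_i\ge|Z|$ for $i\notin Z$, and $M_i=n-1$ for $i\in Z$.

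**Claim 2** *At any node, a free vertex $v\notin Z$ with at most $2r^{1/3}$ free neighbors outside $Z$ is positive in every optimal solution.*

*Proof of Claim* Suppose that $x$ is optimal and $x_v=0$. The positive neighbors of $v$ are free, because $v$ has no neighbor in $F_1$. Raise $x_v$ to a small $\varepsilon>0$, and lower each positive neighbor $i$ by $\varepsilon/M_i$.

The constraint of such a neighbor gains $\varepsilon$ on the right and at most $\varepsilon$ on the left. The constraint of a neighbor at zero is implied by the variable bounds. The constraint of $v$ had slack, because the vertices of $Z$ cannot all equal one. No other constraint becomes tighter. So the new point is feasible, and the objective has grown by at least
$$\varepsilon\Big(1-\frac{|Z|}{n-1}-\frac{2r^{1/3}}{|Z|}\Big)>0,$$
a contradiction. ■

Consider a round that selects $P_i$, with live element $a$. Claim 2 applies to $v_i$ and $u_i$ at the first branching, and to $u_i$ and $a$ at the second. Two adjacent positive vertices are both fractional. So both branchings are allowed, whichever optimal solutions are returned.

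Now consider the node reached by one of the words from Lemma 4. Here (6) holds with $R\setminus Z$ in place of $R$. Let $\delta_i$ be the degree of $i$ in the onion graph, so that $\sum_i\delta_i=O(r^{4/3})$. Assign one to $F_1$, assign $1-\delta_i/M_i$ to each $i\in R\setminus Z$, and assign zero elsewhere. This point is feasible. Since $N_0+N_1+N_2\le s$, its value is at least
$$|F_1|+|R\setminus Z|-O(r^{2/3})\ \ge\ s+q-N_1-N_2-O(r^{2/3})\ \ge\ s+\kappa r^{2/3}-O(r^{2/3}).$$
The hidden constants here and in the bound on $\omega$ do not depend on $\kappa$. So the value is at least $\omega+1$ when $\kappa$ is large enough. Branching only at the proper ancestors of these nodes gives an unprunable tree.

By Lemma 4, this tree has at least $\sigma^{(2p_0+3p_1+3p_2)r-O(r^{2/3})}$ nodes. Finally,
$$n=2s+q+|Z|=(2p_0+3p_1+3p_2)r+O(r^{2/3}).\qquad\square$$

With different probabilities, the same construction gives a lower bound in terms of the vertex cover number.

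**Theorem 4** *For infinitely many $\tau$, there is a conflict graph with vertex cover number $\tau$ and at most $2\tau$ vertices for which the conflict model has an unprunable branching tree with at least $\theta^{\,\tau-O(\tau^{2/3})}$ nodes.*

*Proof* Apply Lemma 4 with $(p_0,p_1,p_2)=(\theta^{-1},\theta^{-2},\theta^{-3})$. Let $q$ be the largest value of $N_1+2N_2+4$ among the resulting words. Then $q=(p_1+2p_2)r+O(r^{2/3})$, so $q\ge k+3$ for large $k$. Let $H$ be the onion graph in which $Q$ is a single clique. We have $\omega=s+1$, so
$$\tau=s+q-1=(p_0+2p_1+3p_2)r+O(r^{2/3}),$$
and $H$ has $2s+q\le2\tau$ vertices.

Between rounds, $R$ splits into the unused pairs and the clique $Q\cap R$. In the middle of a round that selects $P_i$ with live element $a$, it splits into $\{u_i,a\}$, the unused pairs, and the rest of $Q\cap R$. In both situations, the component containing $Q\cap R$ has a triangle, and all other components are single edges. The next branching vertex lies in the former component. By Lemma 2, the branchings are allowed.

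By Lemma 2 and (6), each of our words reaches a node of LP value
$$s+\tfrac12(q-N_1-2N_2)\ge s+2=\omega+1 .$$
There are at least $\theta^{(p_0+2p_1+3p_2)r-O(r^{2/3})}$ such nodes, and we branch only at their proper ancestors. □

## 5 Best-Bound Analysis for Degeneracy and Clique-Core Gap

We first prove the upper bound that matches Theorem 4. We then transfer the bounds for the conflict model to the conflict-Balas model.

### 5.1 Analysis in terms of the vertex cover number

Any base below 2 must rely on the LP solutions being extreme. For example, let $H$ consist of $s$ isolated edges and a clique on four vertices, so that $\tau=s+3$. If all-half solutions were allowed, branching on one end of each edge would create $2^{\tau-3}$ nodes of LP value $\omega+1$.

At a node $t$ of the conflict model, let $A$ be the set of vertices that equal one in *every* optimal LP solution. Let $B$ be the set of those that equal zero in every optimal LP solution. The vertices in $W=V\setminus(A\cup B)$ are *undecided*. The set $A$ is independent, and all of its neighbors lie in $B$. Part (a) of the next lemma is classical, cf. [7].

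**Lemma 5** *Every node $t$ of a branching tree for the conflict model has the following properties.*

*(a) Its LP value is $|A|+|W|/2$.*

*(b) If $t$ branches on $v$, then $v$ lies in a component of $H[W]$ with at least three vertices.*

*(c) The corresponding sets at a child of $t$ satisfy $A'\supseteq A$ and $B'\supseteq B$.*

*Proof* Averaging optimal solutions gives an optimal $x^*$ that is fractional on all of $W$. Any feasible solution for $H[W]$ extends to a feasible solution at $t$, by placing ones on $A$ and zeros on $B$. So $x^*$ restricts to an optimal solution for $H[W]$, and $x^*(W)\ge|W|/2$. For small $\varepsilon>0$, the values $x_i^*+\varepsilon(x_i^*-\frac12)$ are also feasible for $H[W]$. Hence $x^*(W)\le|W|/2$, which proves (a).

For (b), let $\bar x$ be the optimal extreme point in which $v$ is fractional. Clearly $v\in W$. The neighbors of $W$ outside $W$ lie in $B$, where $\bar x$ is zero. If $v$ were isolated in $H[W]$, then $\bar x_v$ could be raised. If its component were a single edge $\{u,v\}$, then $\bar x_u+\bar x_v=1$. We could then shift a small amount between $u$ and $v$ in either direction, so $\bar x$ would not be extreme.

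For (c), let $x$ be optimal at the child. Replacing $x$ by $x^*$ on $A\cup B$ keeps it feasible there, so $x(A\cup B)\ge x^*(A\cup B)$. Consider the point that equals $x^*$ on $W$ and $(1-\varepsilon)x^*+\varepsilon x$ on $A\cup B$. It is feasible at $t$ for small $\varepsilon>0$, because $x^*$ has slack on all edges between $B$ and $W$. It is therefore optimal at $t$, so it equals one on $A$ and zero on $B$. The same must then hold for $x$. □

**Theorem 5** *Suppose that every branched node of a branching tree for the conflict model has LP value at least $L$. Then there are at most $4\theta^{\,n+\omega-2L}$ branched nodes. In particular, best-bound search visits $O(\theta^\tau)$ nodes.*

*Proof* Let $h=1+1/\theta=\theta^2-\theta\approx1.5437$. Then $\frac43<h<\theta<2<h^2$, and

$$\frac1h+\frac1{\theta h}=1,\qquad \frac1\theta+\frac h{\theta^2}=1. \tag{7}$$

This time we partition the undecided set $W$ into unmarked vertices $U$ and marked vertices $X$. Nothing is marked at the root. A child inherits the marks on its undecided vertices, and a new mark is made only in Case 4 below. Define

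$$\Phi(t)=\theta^{\,2(\mathrm{lp}(t)-L)+\alpha(U)}\;h^{|X|}.$$

Clearly $\Phi\ge1$ at branched nodes. By Lemma 5(a), the exponent at the root is
$$(|A|+|W|)+(|A|+\alpha(W))-2L\le n+\omega-2L .$$
It remains to check the ratios in Lemma 3.

Suppose that $t$ branches on $v$. For a child of $t$, let $C=A'\setminus A$ and $D=B'\setminus B$. By Lemma 5, the child's undecided set is $W\setminus(C\cup D)$, and the LP value drops by $(|D|-|C|)/2\ge0$. The set $C$ is independent and has no undecided neighbor in the child. So $\alpha(U)$ drops by at least $|C\cap U|$. Put
$$e=(|D|-|C|)+|C\cap U|,\qquad f=|D|+|D\cap X| .$$
If no new mark is made, then the child's ratio is at most

$$\theta^{-e}\,h^{-|C\cap X|-|D\cap X|}=(h/\theta)^{e}\,h^{-f}. \tag{8}$$

In the left child, $v\in D$. In the right child, $v\in C$, and $D$ contains all undecided neighbors of $v$, of which there is at least one. So $f\ge1$ in both children, and (8) is at most $1/h<\frac34$. Call a child *light* if $f\ge3$, or if $f\ge2$ and $e\ge1$. For a light child, (8) is at most $1/(\theta h)$. By (7), we are done whenever one child is light.

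We need one more observation. Suppose that $v$ has only one undecided neighbor $u$, and that the LP value does not drop in the left child. Every optimal solution of that child is then optimal at $t$. It must have $x_u=1$, since otherwise $x_v$ could be raised. By Lemma 5(b), $u$ has a second neighbor in $W$, and this neighbor is forced to zero. So the left child has

$$u\in C\quad\text{and}\quad|D|\ge2. \tag{9}$$

*Case 1: $v$ is unmarked, and has at least two undecided neighbors or a marked one.* The right child has $e\ge1$ and $f\ge2$, so it is light.

*Case 2: $v$ is marked and has at least two undecided neighbors.* Both children have $f\ge2$, so both ratios are at most $1/h^2<\frac12$.

*Case 3: $v$ is marked and has one undecided neighbor.* The left child has $f\ge2$. If its LP value drops, then $e\ge1$. Otherwise $f\ge3$ by (9). Either way, it is light.

*Case 4: $v$ is unmarked, and its only undecided neighbor $u$ is unmarked.* If the LP value does not drop in the left child, then that child is light by (9). So suppose that it drops, necessarily by at least $\frac12$. Mark $u$ in the left child if it is still undecided there. The child's unmarked set then lies within $U\setminus\{u,v\}$, and $\alpha(U\setminus\{u,v\})\le\alpha(U)-1$. Hence $\rho_0\le h/\theta^2$. The right child has $e,f\ge1$, so $\rho_1\le1/\theta$. Both bounds are below $\frac34$, and they sum to one by (7).

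Lemma 3 now applies. For best-bound search, take $L=\omega$. □

### 5.2 Analysis for conflict-Balas

The LP feasible region of (3) is the convex hull of the origin and the $n$ faces $\{y_j=1\}$. The $j$-th face is a copy of the LP feasible region of the conflict model for $G[S_j]$, with the objective increased by one. The LP at a node is over a face of the whole region. So each of its nonzero extreme points is an extreme point of a single block, and only $w$ variables are branched on.

Fixing $w_i^j=0$ affects only block $j$, while fixing $w_i^j=1$ removes all other blocks. A branching tree therefore consists of its leftmost path, which we call the *spine*, and of right subtrees that each stay within one block. The next proof separates the blocks in the manner of the shrunk trees of [12].

**Theorem 6** *Under best-bound node selection, the conflict-Balas model is solved in at most $8n\min\{\psi^d,\theta^g\}+1$ nodes.*

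*Proof* Fix a block $j$ that is branched on. Let $t_1,t_2,\dots$ be the spine nodes that branch on it, in order, each taken with its right subtree. Make $t_{i+1}$ the left child of $t_i$, and give the last of them a leaf as its left child. Discard the fixings of all other blocks.

The result is a branching tree for the conflict model of $G[S_j]$, and it contains every branching on block $j$. By Remark 1, its branched nodes have LP value at least $L=\omega-1$. Also, $|S_j|\le d$ and $\alpha(S_j)\le\omega-1=L$. Theorem 1 bounds its number of branched nodes by $4\psi^d$, and Theorem 5 bounds it by $4\theta^{\,d-L}=4\theta^g$. Summing over $j$ completes the proof. □

Finally, we show that both bases are exact, even with the factor $n$ in place. As in the dessert graphs of [12], we add a large clique to the conflict graph in order to repeat one subproblem many times.

**Theorem 7** *There are $n$-vertex graphs whose conflict-Balas model, under any degeneracy ordering, has an unprunable branching tree with*

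*(a) $\Omega(n\,\psi^d/\sqrt d)$ nodes, for infinitely many values of the degeneracy $d$ and every $n\ge3d$;*

*(b) at least $n\,\theta^{\,g-O(g^{2/3})}$ nodes, for infinitely many values of the clique-core gap $g$ and every $n\ge6g$.*

*Proof* Let $H_0$ be a conflict graph on $d$ vertices whose conflict model has an unprunable tree $\mathcal T$ with $b$ branched nodes. For $n\ge3d$, let $H$ be the disjoint union of $H_0$ and a clique on $n-d$ new vertices, and let $G=\bar H$.

In $G$, the new vertices are pairwise nonadjacent, and each is adjacent to all $d$ old vertices. So $G$ has degeneracy $d$ and clique number $\omega=\alpha(V(H_0))+1$. Its clique-core gap is therefore the vertex cover number of $H_0$. While more than $d$ new vertices remain, only new vertices have minimum degree in $G$. So the first $n-2d$ blocks have $S_j=V(H_0)$.

We grow the spine for as long as its last node has LP value at least $\omega+1$. At such a node, choose a block $j$ that attains this value.

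- Suppose that $j\le n-2d$ and that the fixings in block $j$ form a branched node of $\mathcal T$. Use the extreme point and the variable that $\mathcal T$ uses there, and copy the corresponding right subtree of $\mathcal T$.
- Otherwise, take any optimal extreme point in block $j$. It is fractional, since its value exceeds $\omega$. Branch on any of its fractional variables.

The resulting tree is unprunable. When the spine ends, every block has value below $\omega+1$. So each of the first $n-2d$ blocks has passed all branched nodes on the spine of $\mathcal T$, and has contributed at least $b$ branched nodes. There are thus at least $(n-2d)b\ge nb/3$ branched nodes in total.

Taking $H_0$ from Theorem 2 gives (a). Taking it from Theorem 4, where $d\le2g$, gives (b). □

## 6 Conclusion and Future Research

Bounding lowers the worst-case growth rate of the clique MIPs studied here, even when the branching variables are chosen badly. Under best-bound node selection, the golden ratio is replaced by $\psi\approx1.4656$ for the conflict and conflict-Balas models, and by $\sigma\approx1.5214$ for the dense and sparse models. In terms of the clique-core gap, the exact base for the conflict-Balas model is $\theta\approx1.8393$. The trees in our lower bounds are unprunable, so no node selection strategy or primal heuristic can improve these bases by itself. They do rely on unfavorable branching choices, and they do not limit particular rules such as strong branching.

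Our upper and lower bounds still differ by subexponential factors. For the conflict model, is the worst case $\Theta(\psi^n/\sqrt n)$? We have also not treated the sparse-Jeroslow model of [12], whose subproblems share their branching variables. What is its exact base in $d$, and is its best-bound tree size fixed-parameter tractable in $g$? Finally, it would be useful to know where depth-first search falls between $\psi^n$ and $\varphi^n$ on the conflict model.
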